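\documentclass[letterpaper, DIV=16]{scrartcl}
\usepackage{amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tnu}{\widetilde\nu}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\raggedright Obstructions to Simplifying the Parisi Formula for Quantum Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
Manai and Warzel conjectured that the self-overlap of a mixed even $p$-spin glass in a transversal field is self-averaging, which would remove the outer supremum from their quantum Parisi formula. We construct counterexamples at weak disorder and zero longitudinal field. For every $n$ and every sufficiently weak transversal field, adding $n$ interactions of small variance produces a model whose supremum has exactly $n+1$ maximisers. Each of them keeps a positive Gibbs weight, and we determine the limit law of the weights. This is the worst that can happen in this regime, where we show that the number of maximisers is always finite. For the pure $p$-spin glass with large even $p$, the smallest variance per spin at which self-averaging fails for some transversal field is of order $1/p$. For the quantum Sherrington-Kirkpatrick model at low temperature, we exhibit stationary parameters at which the order parameter cannot be confined to the proposed two-dimensional space. These parameters are not claimed to solve the outer variational problem.

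\tableofcontents

\section{Setting the scene}

In a classical Ising spin glass, every configuration has overlap one with itself. A transversal field turns spins into paths in imaginary time, and the self-overlap becomes a random function of two times. Building on \cite{AB20} and on results for vector spins \cite{Pan18,Chen23}, Manai and Warzel \cite{MW} proved a Parisi formula for such quantum glasses. It is more involved than the classical one in two respects: it has an outer supremum over the self-overlap, and its order parameter is operator-valued. In \cite[Sec.~2.3]{MW} they propose to remove both complications. They conjecture that the self-overlap is self-averaging, which would dispose of the supremum and make the self-overlap invariant under time shifts. For the quantum Sherrington-Kirkpatrick (QSK) model, they then use this invariance to confine the order parameter to a two-dimensional space.

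Concentration is known for the self-overlap corrected models \cite{Chen23,MW,MW26a}, and for the QSK model itself in a strong field \cite{MW26b}. The weakly disordered QSK model was analysed in \cite{LRRS}. In the opposite direction, the self-overlap of a classical Potts glass with many colours breaks the colour symmetry \cite{Mou24}. Non-rigorous expansions for quantum $p$-spin glasses predict a first-order line between two paramagnets, which ends in a critical point \cite{Gol90,DT90,NR98}. Transitions of this kind have been established for random energy models and their hierarchical versions \cite{MW20,MW22}. These lie outside the class covered by \cite{MW}, although the former is the limit $p\to\infty$ of $p$-spin glasses \cite{KMW}. A first-order transition would not by itself refute the conjecture, since terms of order $o(N)$ in the logarithm of the partition function may select a single phase.

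This paper shows that both simplifications have limits. The self-overlap can split among any finite number of values, at arbitrarily weak disorder. At weak disorder, infinitely many values cannot occur. Moreover, invariance under time shifts does not imply the two-dimensional reduction. The statements are collected in Section~\ref{sec:main}. The rest of this section fixes notation and records what we use from \cite{MW}.

\subsection{Models and assumptions}

On $(\mathbb{C}^2)^{\otimes N}$, with Pauli matrices $S_j^x,S_j^z$, we consider
$$
H_N\coloneqq U(S_1^z,\dots,S_N^z)-\Gamma\sum_{j=1}^N S_j^x ,\qquad \Gamma=\beta b>0 .
$$
The inverse temperature $\beta$ is absorbed in $H_N$. \emph{There is no longitudinal field in this paper.} The energy $U$ is a centred Gaussian process on $\{-1,1\}^N$ with $\E[U(\boldsymbol\sigma)U(\boldsymbol\sigma')]=N\hz(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$. All covariances are taken from the class of \cite{MW}:

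\begin{assumption}\label{ass}
$\hz(y)=\sum_{p\geq1}\beta_{2p}^2y^{2p}$ with $\sum_{p\geq 1}p^2\beta_{2p}^2<\infty$.
\end{assumption}

We call the disorder \emph{weak} if $0<\hz(1)<1/2$. For the QSK model, $\hz(y)=\beta^2y^2/2$, this means $0<\beta<1$.

\subsection{Functional integral and self-overlap}

Let $\T=\mathbb{R}/\mathbb{Z}$, and let $|t|\in[0,1/2]$ be the distance from $t\in\T$ to zero. A path $\xi:\T\to\{-1,1\}$ has an even number $J$ of jumps. Let $\tnu$ be the measure which gives mass $\Gamma^J/J!$ to the paths with $J$ jumps, with independent uniform jump times and a uniform overall sign. Put $\nu\coloneqq\tnu/\cosh\Gamma$ and $\nu_N\coloneqq\nu^{\otimes N}$. Then \cite{LRRS,MW}
$$
Z_N\coloneqq\frac{\tr e^{-H_N}}{(2\cosh\Gamma)^N}=\int e^{-A(\bxi)}\,\nu_N(d\bxi),\qquad A(\bxi)\coloneqq\int_\T U(\bxi(t))\,dt .
$$
The corresponding Gibbs average over paths is $\langle\cdot\rangle_N$. The overlap of two replicas is the kernel $r_N(\bxi,\bxi')(s,t)\coloneqq N^{-1}\bxi(s)\cdot\bxi'(t)$, and $r_N\coloneqq r_N(\bxi,\bxi)$ is the \emph{self-overlap}. It is \emph{self-averaging} if $\E\langle\|r_N-\E\langle r_N\rangle_N\|_2^2\rangle_N\to0$.

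We identify real symmetric Hilbert-Schmidt operators on $L^2(\T)$ with their kernels. They form the Hilbert space $\mathcal S_2$. Its subset $\mathcal D$ consists of the non-negative operators with kernel bounded by one; these have trace at most one. We set $\zeta(\varrho)\coloneqq\iint\hz(\varrho(s,t))\,ds\,dt$. Expressions such as $\hz'(\varrho)$ are understood pointwise. A kernel is \emph{stationary} if it is a function of $t-s$, and we then use the same symbol for this even function. For a probability measure $\mu$ on paths, $\varrho_\mu(s,t)\coloneqq\int\xi(s)\xi(t)\,\mu(d\xi)$.

\subsection{Quantum Parisi formula}

Let $\pi:[0,1]\to\mathcal D$ be non-decreasing in the operator sense, with $\pi(0)=0$, and constant on the intervals $[m_j,m_{j+1})$ of a partition $0=m_0<\dots<m_{r+1}=1$. Take independent centred Gaussian vectors $z_j\in L^2(\T)$ with covariances $\hz'(\pi(m_j))-\hz'(\pi(m_{j-1}))$, and let $z=z_1+\dots+z_{r+1}$. With $\E_j$ the average over $z_j$, define
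\begin{equation}\label{eq:rec}
X_{r+1}\coloneqq\ln\int e^{\langle\xi,z\rangle+\langle\xi,(x-\frac12\hz'(\pi(1)))\xi\rangle}\nu(d\xi),\qquad X_{j-1}\coloneqq\frac1{m_j}\ln\E_j\,e^{m_jX_j} .
\end{equation}
The Parisi functional is $\mathcal P(\pi,x)\coloneqq X_0+\frac12\int_0^1\theta(\pi(m))\,dm$, where $x\in\mathcal S_2$ and $\theta(\varrho)\coloneqq\langle\hz'(\varrho),\varrho\rangle-\zeta(\varrho)$. Integrating out $z_{r+1}$ shows that it does not depend on $\pi(1)$. In particular,
$$
\mathcal P(0,x)=\Lambda(x)\coloneqq\ln\int e^{\langle\xi,x\xi\rangle}\nu(d\xi).
$$

\begin{proposition}[{\cite[Prop.~1.5, Thms.~2.1 and 2.3, Cor.~2.4]{MW}}]\label{prop:MW}
The functional $\mathcal P(\cdot,x)$ is Lipschitz continuous for the distance $\int_0^1\|\pi-\pi'\|_2\,dm$, and so extends to all non-decreasing paths. One has
$$
\mathcal F(x)\coloneqq\inf_\pi\mathcal P(\pi,x)=\lim_{N\to\infty}\frac1N\E\ln W_N(x),\qquad W_N(x)\coloneqq\int e^{-A(\bxi)-\frac N2\zeta(r_N)+N\langle x,r_N\rangle}\nu_N(d\bxi).
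$$
The function $\mathcal F$ is convex and Gateaux differentiable, and $d\mathcal F(x)$ is the weak limit of the mean self-overlap in the model $W_N(x)$. With $\mathcal F^*$ its Legendre transform,
\begin{equation}\label{eq:Parisi}
\lim_{N\to\infty}\frac1N\E\ln Z_N=\sup_{\varrho\in\mathcal D}\Big[\tfrac12\zeta(\varrho)-\mathcal F^*(\varrho)\Big].
\end{equation}
\end{proposition}

We write $\mathcal M$ for the set of maximisers in \eqref{eq:Parisi}, and call its elements \emph{phases}.

\section{Main results}\label{sec:main}

\subsection{Failure of self-averaging}

Two quantities determine the weight of a phase $\varrho$. Let $T_\varrho$ be the covariance operator on $\mathcal S_2$ of the random kernel $\big(\frac12\hz''(\varrho(s,t))\big)^{1/2}\xi(s)\xi(t)$, when the law of $\xi$ is proportional to $e^{\frac12\langle\xi,\hz'(\varrho)\xi\rangle}\nu(d\xi)$. With $\tau\coloneqq\hz''(0)<1$ and one sequence $(g_k)$ of independent standard Gaussian variables for all phases, put
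\begin{equation}\label{eq:L}
L_\varrho\coloneqq\exp\sum_{k\geq1}\Big(c_k(\varrho)g_k-\tfrac12c_k(\varrho)^2\Big),\qquad c_k(\varrho)\coloneqq\frac{\tau^{k/2}}{\sqrt{2k}}\,\tr\varrho^k ,
\end{equation}
where $\varrho^k$ is the operator power.

\begin{theorem}\label{thm:main}
Let $n\geq1$, let $\hz_0$ satisfy Assumption~\ref{ass} (it may vanish), and let $\Gamma>0$ obey
\begin{equation}\label{eq:small}
\hz_0(1)+5\Gamma^2<\tfrac12,\qquad \Gamma^2\,\hz_0''(1)\leq\tfrac12 .
\end{equation}
There are even degrees $4\leq p_1<\dots<p_n$ and $a_1,\dots,a_n>0$ with $\sum_ja_j\leq5\Gamma^2$, all independent of $N$, such that the model $\hz(y)=\hz_0(y)+\sum_ja_jy^{p_j}$ has the following properties.
\begin{enumerate}
\item It has exactly $n+1$ phases. They are stationary, and $\varrho_0(t)<\dots<\varrho_n(t)$ for $t\neq0$.
\item One has $\|T_{\varrho_i}\|<1$, so that $d_i\coloneqq\det(1-T_{\varrho_i})^{-1/2}\in[1,\infty)$. For every sufficiently small $\delta>0$, jointly in $i=0,\dots,n$ and in distribution,
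\begin{equation}\label{eq:weights}
\big\langle 1[\|r_N-\varrho_i\|_2\leq\delta]\big\rangle_N\ \longrightarrow\ \frac{d_iL_{\varrho_i}}{\sum_{j=0}^nd_jL_{\varrho_j}} .
\end{equation}
\item The mean Gibbs variance of $\iint r_N$ has a positive limit. If $\hz_0''(0)>0$, so does the variance of $\langle\iint r_N\rangle_N$ with respect to the disorder.
\end{enumerate}
Moreover, $\hz'(1)$ is bounded by a constant depending only on $n$ and $\hz_0'(1)$.
\end{theorem}

The proof is given in Subsection~\ref{sub:main}. We add some comments.\medskip

\noindent\textbf{The conjecture:}~~By part 3, the self-overlap does not concentrate even when it is tested against the constant kernel. It is suggested in \cite[Sec.~2.3]{MW} to replace the supremum by evaluation at $\lim_N\E\langle r_N\rangle_N$. For $n=1$ this limit lies strictly between the only two phases, so the prescription gives a value strictly below \eqref{eq:Parisi}.\medskip

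\noindent\textbf{Density:}~~Letting $\Gamma\downarrow0$ shows that every weakly disordered covariance, including that of the QSK model at $\beta<1$, is a uniform limit of counterexamples. The weights in \eqref{eq:weights} are random exactly when a pair interaction is present.\medskip

\noindent\textbf{Mechanism:}~~No glass order is involved: the path $\pi=0$ is optimal in all these examples. In phase $i$, the configuration $\bxi(t)$ moves so little that the interactions of degrees $p_1,\dots,p_i$ see an almost constant path, while those of degrees $p_{j}$ with $j>i$ decorrelate. This resembles the successive transitions in the hierarchical models of \cite{MW22}. Terms of rapidly increasing degree were also used by Aronow and Lopatto \cite{AL26} to produce any finite number of steps of classical replica symmetry breaking.

\subsection{Extent of the failure}

The next result shows that, at weak disorder, Theorem~\ref{thm:main} cannot be strengthened to infinitely many phases, to non-stationary phases, or to an interval of coupling strengths.

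\begin{theorem}\label{thm:structure}
Suppose that the disorder is weak, and let $\Gamma>0$ be arbitrary.
\begin{enumerate}
\item The set $\mathcal M$ is finite and non-empty. Its elements are stationary and strictly ordered off the diagonal, and $\E\langle\dist(r_N,\mathcal M)\rangle_N\to0$. In particular, the self-overlap is self-averaging if the phase is unique.
\item The model $\lambda\hz$ has a unique phase for all but countably many $\lambda\in(0,1]$.
\item The phase is unique if $M_\zeta\coloneqq\max_{0\leq y\leq1}(1-y)\hz''(y)<2$. This holds if $\hz'(1)<2$.
\end{enumerate}
\end{theorem}

The examples of Theorem~\ref{thm:main} with $\hz_0=0$ have $\hz(1)\to0$ and bounded $\hz'(1)$ as $\Gamma\downarrow0$. Hence the criterion in part 3 is optimal up to the value of the constant. For pure models this reads as follows.

\begin{corollary}\label{cor:pure}
Let $\hz(y)=ay^p$ with even $p\geq4$. If $0<a<2/p$, the self-overlap is self-averaging for every $\Gamma>0$. There is an absolute constant $C$ such that, whenever $C/p\leq\Gamma^2<1/10$, some $a\in[\Gamma^2/5,5\Gamma^2]$ has exactly two phases and a self-overlap which is not self-averaging.
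\end{corollary}

With $a=\beta^2$ and large $p$, self-averaging thus first fails at a temperature of order $\sqrt p$, in line with the critical end point predicted in \cite{DT90}.

\subsection{Stationarity and the order parameter}

We turn to the QSK model. Let $P_0$ project onto the constants, and $P_k$ onto the span of $\cos2\pi kt$ and $\sin2\pi kt$. A stationary $\varrho\in\mathcal D$ has the form $\sum_{k\geq0}\gamma_kP_k$, and we set $\varrho^\perp\coloneqq\varrho-\gamma_0P_0$. Let $\Pi_\varrho$ be the set of non-decreasing paths in $\mathcal D$ with $\pi(1)=\varrho$. Let $\Pi^c_\varrho$ consist of those of the form
$$
\pi(m)=\kappa(m)\varrho^\perp+\lambda(m)P_0
$$
with non-decreasing $\kappa:[0,1]\to[0,1]$ and $\lambda:[0,1]\to[0,\gamma_0]$. This contains the two-dimensional class of \cite{MW}. By Lipschitz continuity, requiring right-continuity and $\pi(0)=0$ changes neither of the infima below.

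\begin{theorem}\label{thm:QSK}
Let $\hz(y)=\beta^2y^2/2$ and $\Gamma>0$. In each of the following cases, $x$ and $\varrho\in\mathcal D$ are stationary non-negative operators, and
\begin{equation}\label{eq:strict}
\inf_{\pi\in\Pi_\varrho}\mathcal P(\pi,x)<\inf_{\pi\in\Pi^c_\varrho}\mathcal P(\pi,x).
\end{equation}
\begin{enumerate}
\item $\varrho(t)=1-4|t|$, $x=\beta^2\varrho/2$ is its dual parameter, and $\beta$ is sufficiently large, given $\Gamma$.
\item $\beta\geq17$, $x=LP_1$ with $L$ sufficiently large, given $\beta$ and $\Gamma$, and $\varrho=d\mathcal F(x)$ is the limiting self-overlap of $W_N(x)$.
\end{enumerate}
\end{theorem}

Equality in \eqref{eq:strict} is the assertion of \cite[Thm.~2.6]{MW}. It is formulated there for the conjectured limiting self-overlap and its dual parameter. The proof in the arXiv version uses only their stationarity, and the result is quoted for stationary $x$ in \cite[Sec.~1]{MW26a}. Theorem~\ref{thm:QSK} shows that it is false in that generality. The argument introduces a Gaussian process on the Ruelle cascade with covariance $\beta^2(\pi(m)-\kappa(m)\varrho)$. This operator is non-negative, but it would also have to be non-decreasing in $m$, whereas it vanishes at $m=1$.

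We do not disprove the reduction at a maximiser of \eqref{eq:Parisi}, or at $x=0$, the case considered in \cite[Thm.~2.2]{MW26a}. Nor do we decide self-averaging for the QSK model at low temperature.

\section{Results at weak disorder}

Throughout this section the disorder is weak. We first reduce \eqref{eq:Parisi} to a problem for one path. We then study its maximisers, and finally compute their weights.

\subsection{Partition functions}

Call a probability measure $Q$ on $N$ paths \emph{symmetric} if it is invariant under each flip $\xi_j\mapsto-\xi_j$. Put
$$
Y_N(Q,s)\coloneqq\int e^{-sA(\bxi)-\frac{s^2}2N\zeta(r_N)}\,Q(d\bxi),\qquad D_N^{ac}\coloneqq N\zeta\big(r_N(\bxi^a,\bxi^c)\big).
$$
Gaussian integration gives $\E Y_N=1$ and
\begin{equation}\label{eq:moments}
\E\prod_{a=1}^mY_N(Q_a,s_a)=\int\exp\Big(\sum_{a<c}s_as_cD_N^{ac}\Big)\prod_{a=1}^mQ_a(d\bxi^a).
\end{equation}
The following bound adapts the second moment argument of \cite{LRRS}.

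\begin{lemma}\label{lem:second}
For symmetric $Q_1,Q_2$ and $s^2\hz(1)<1/2$, one has $\int e^{s^2D_N^{12}}dQ_1dQ_2\leq(1-2s^2\hz(1))^{-1/2}$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality to the two time integrals, and use $\hz(y)\leq\hz(1)y^2$. At fixed times, $\bxi^1(t)\cdot\bxi^2(t')$ is distributed as a sum $\Sigma_N$ of $N$ independent uniform signs. Gaussian linearisation and $\cosh y\leq e^{y^2/2}$ give $\E e^{a\Sigma_N^2/N}\leq(1-2a)^{-1/2}$ for $0\leq a<1/2$.
\end{proof}

Under $\nu_N$, the self-overlap is an average of bounded independent vectors in $\mathcal S_2$. By Cram\'er's theorem in Banach spaces \cite[Sec.~5]{DV76}, it obeys a large deviation principle with the rate function
\begin{equation}\label{eq:I}
I(\varrho)\coloneqq\Lambda^*(\varrho)=\min\{H(\mu|\nu)\ |\ \varrho_\mu=\varrho\},
\end{equation}
which has compact level sets. Here $H$ is the relative entropy. Let $Q_N\coloneqq e^{\frac N2\zeta(r_N)}\nu_N/\E Z_N$ be the annealed measure.

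\begin{proposition}\label{prop:annealed}
One has $\mathcal F=\Lambda$. Hence $\mathcal M$ is the non-empty compact set of maximisers of $\frac12\zeta-I$. For $\delta>0$, the event $\dist(r_N,\mathcal M)>\delta$ has exponentially small $Q_N$-probability. The Gibbs probability of any sequence of events with exponentially small $Q_N$-probability tends to zero in probability.
\end{proposition}
\begin{proof}
For symmetric $Q$, Lemma~\ref{lem:second} and the Paley-Zygmund inequality bound $\mathbb P(Y_N(Q,1)\geq1/2)$ from below. The Gaussian Poincar\'e inequality bounds the variance of $\ln Y_N(Q,1)$ by $N\hz(1)$. Together with $\E Y_N=1$, this gives $\E|\ln Y_N(Q,1)|=O(\sqrt N)$. Since $W_N(x)=e^{N\Lambda(x)}Y_N(Q,1)$ for a symmetric product measure $Q$, we get $\mathcal F=\Lambda$.

The functional $\zeta$ is bounded and continuous on $\mathcal D$, so the statements on $\mathcal M$ follow from Varadhan's lemma. Finally, the Gibbs probability of an event $\mathcal A$ is a non-negative random variable of mean $Q_N(\mathcal A)$, divided by $Y_N(Q_N,1)$.
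\end{proof}

\subsection{Order of the phases}

It is convenient to work with
$$
\chi(s,t)\coloneqq1[\xi(s)\neq\xi(t)],\qquad\overline\chi(t)\coloneqq\int_\T\chi(s,s+t)\,ds,\qquad|\chi|\coloneqq\iint\chi .
$$
If $\ell\leq1/2$ is the time that $\xi$ spends at its less frequent value, then $|\chi|=2\ell(1-\ell)$. Therefore
\begin{equation}\label{eq:chi}
\ell\leq|\chi|\leq\tfrac12,\qquad\overline\chi(t)\leq\min\{2|\chi|,\ J|t|\}.
\end{equation}
For a bounded symmetric kernel $K$, set
$$
\mu_K\coloneqq\mathcal Z(K)^{-1}e^{-\langle K,\chi\rangle}\,\tnu,\qquad\mathcal Z(K)\coloneqq\int e^{-\langle K,\chi\rangle}d\tnu,\qquad u_K\coloneqq\int\chi\,d\mu_K .
$$
Since $\xi(s)\xi(t)=1-2\chi(s,t)$, the measure $\mu_K$ is proportional to $e^{\frac12\langle\xi,K\xi\rangle}\nu$, and $\varrho_{\mu_K}=1-2u_K$. The derivative of $K\mapsto u_K$ is $-C_K$, where $C_K$ is the covariance operator of $\chi$ under $\mu_K$. From here until the end of Subsection~\ref{sub:structure}, inequalities between kernels are pointwise. The constant paths contribute one to $\mathcal Z(K)$, so
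\begin{equation}\label{eq:dom}
\mu_K\leq e^{-k|\chi|}\,\tnu\qquad\text{if $K\geq k$ for a constant $k\geq0$.}
\end{equation}

\begin{proposition}\label{prop:order}
Every phase $\varrho=1-2u$ is stationary and satisfies $u=u_K$ with $K\coloneqq\hz'(\varrho)$. The measure $\mu_K$ maximises $\frac12\zeta(\varrho_\mu)-H(\mu|\nu)$. The function $u$ is subadditive and Lipschitz with constant $\Gamma\sinh\Gamma$, and $0<u(t)<1/2$ for $t\neq0$. Any two distinct phases are strictly ordered on $\T\setminus\{0\}$.
\end{proposition}
\begin{proof}
Let $\hz^*(k)\coloneqq\max_{|y|\leq1}(ky-\hz(y))$, an even $C^1$ function. Consider
$$
\tfrac12\langle K,\varrho_\mu\rangle-\tfrac12\iint\hz^*(K)-H(\mu|\nu)
$$
over probability measures $\mu$ and symmetric kernels with $|K|\leq\hz'(1)$. For fixed $\mu$, the unique maximiser is $K=\hz'(\varrho_\mu)$, with value $\frac12\zeta(\varrho_\mu)-H(\mu|\nu)$. For fixed $K$ it is $\mu_K$, with value
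$$
\Xi(K)\coloneqq\Lambda(K/2)-\tfrac12\iint\hz^*(K).
$$
By \eqref{eq:I}, the map $\varrho\mapsto\hz'(\varrho)$ is thus a bijection from $\mathcal M$ onto the maximisers of $\Xi$, with inverse $K\mapsto1-2u_K$.

All even correlations of $\nu$ are strictly positive by Lemma~\ref{lem:ginibre}. Expanding the exponential in $\Lambda$ shows that $\Xi(|K|)>\Xi(K)$ unless $K\geq0$. So every maximiser is non-negative, and the same expansion gives $\varrho>0$.

We next use strict supermodularity, in the manner of \cite{Top78}. For two maximisers $K,K'$, let $F\coloneqq\max\{K-K',0\}$, $F'\coloneqq\max\{K'-K,0\}$ and $K_{ab}\coloneqq\min\{K,K'\}+aF+bF'$. The terms containing $\hz^*$ cancel in
$$
0\geq\Xi(K_{11})+\Xi(K_{00})-\Xi(K)-\Xi(K')=\int_0^1\!\!\int_0^1\langle F,C_{K_{ab}}F'\rangle\,da\,db .
$$
By Lemma~\ref{lem:ginibre}, the kernel of $C_{K_{ab}}$ is positive almost everywhere. Hence $F=0$ or $F'=0$, and the maximisers are totally ordered. A time shift of $K$ is a maximiser with the same integral, so it equals $K$. If $K\leq K'$ and $K\neq K'$, then
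\begin{equation}\label{eq:diff}
u_K-u_{K'}=\int_0^1C_{K+a(K'-K)}(K'-K)\,da
\end{equation}
is strictly positive off the diagonal, by the same lemma. Subadditivity follows from $\chi(0,s+t)\leq\chi(0,s)+\chi(s,s+t)$. The Lipschitz bound follows from \eqref{eq:dom} and $\int J\,d\tnu=\Gamma\sinh\Gamma$.
\end{proof}

In this notation, $T_\varrho=w^{1/2}C_Kw^{1/2}$, where $w\coloneqq2\hz''(\varrho)$ acts by multiplication. To estimate such operators, let $\mu$ be a shift-invariant probability measure, $B_\mu\coloneqq\int|\chi\rangle\langle\chi|\,d\mu$, and $w\geq0$ any bounded stationary kernel. Put
$$
\|w\|_\mu\coloneqq\|w^{1/2}B_\mu w^{1/2}\|=\|B_\mu^{1/2}wB_\mu^{1/2}\| .
$$
This is monotone and subadditive in $w$, and $\|w^{1/2}C_Kw^{1/2}\|\leq\|w\|_{\mu_K}$ for stationary $K$.

\begin{lemma}\label{lem:schur}
$\displaystyle\|w\|_\mu\leq\min\Big\{2\|w\|_\infty\int|\chi|^2d\mu,\ \int J^2d\mu\int_\T w(t)|t|^2dt\Big\}$.
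\end{lemma}
\begin{proof}
For an almost everywhere positive stationary $\phi$, the Cauchy-Schwarz inequality gives $\langle w^{1/2}g,\chi\rangle^2\leq\langle w\phi,\chi\rangle\langle g^2/\phi,\chi\rangle$. By shift invariance,
$$
\|w\|_\mu\leq\sup_{t\neq0}\ \phi(t)^{-1}\int\overline\chi(t)\,\langle w\phi,\chi\rangle\,d\mu .
$$
Take $\phi=1$ and $\phi(t)=|t|$, and use \eqref{eq:chi}.
\end{proof}

\subsection{Interactions of high degree}

For a probability measure $\mu$, put $S(\mu)\coloneqq\ln\cosh\Gamma-H(\mu|\nu)=-\int\ln(d\mu/d\tnu)\,d\mu$. By Proposition~\ref{prop:order}, the measure $\mu_K$ of a phase maximises
\begin{equation}\label{eq:Delta}
\Delta(\mu)\coloneqq S(\mu)-\tfrac12\iint\big(\hz(1)-\hz(\varrho_\mu)\big).
\end{equation}
The uniform measure on the two constant paths has $\Delta=0$. Hence $\Delta(\mu_K)\geq0$.

\begin{lemma}\label{lem:apriori}
Let $\Gamma\leq1$.
\begin{enumerate}
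\item The paths with two distinct jumps whose difference lies in a given set $E\subset\T$ have $\tnu$-measure at most $2\Gamma^2|E|$. Also, $\int J^2d\tnu\leq4\Gamma^2$ and $\tnu(J>0)\leq\Gamma^2$.
\item For constants $k>0$, one has $\ln\mathcal Z(k)\leq2\Gamma^2/k$ and $\int|\chi|^2e^{-k|\chi|}d\tnu\leq9\Gamma^2/k^3$. For $k\geq1$, one has $\ln\mathcal Z(k)\geq\Gamma^2/(5k)$.
\item $S(\mu)\leq\min\big\{\Gamma^2/2,\ 3\Gamma(\int|\chi|\,d\mu)^{1/2}\big\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1.~Use a union bound and $\int J(J-1)\,d\tnu=\Gamma^2\cosh\Gamma\leq2\Gamma^2$.

2.~If $0<|\chi|\leq\delta$, then two jumps have a difference in $(0,\delta]$. So these paths have mass at most $2\Gamma^2\delta$, and integration by parts gives $\mathcal Z(k)-1\leq2\Gamma^2/k$. The second bound follows from this and $y^2e^{-ky}\leq(4/ek)^2e^{-ky/2}$. For the third, the paths with $J\leq2$ give $\mathcal Z(k)\geq1+\Gamma^2\int_0^{1/2}e^{-2k\ell}d\ell\geq1+0.3\,\Gamma^2/k$.

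3.~The first bound holds since $\ln\cosh\Gamma\leq\Gamma^2/2$. For the second, optimise the Gibbs inequality $S(\mu)\leq\ln\mathcal Z(k)+k\int|\chi|\,d\mu$ over $k$.
\end{proof}

Now fix $n$, $\hz_0$ and $\Gamma$ as in Theorem~\ref{thm:main}. Let $p_1,\dots,p_n$ be even integers such that $q_j\coloneqq\Gamma^2p_j$ satisfy
\begin{equation}\label{eq:growth}
q_j\geq C_1\,n\,\varepsilon_j^{-11},\qquad\text{where}\quad\frac1{5\varepsilon_j}\coloneqq1+\hz_0'(1)+5\sum_{i<j}q_i .
\end{equation}
The absolute constant $C_1\geq4\cdot24^2$ is chosen in Proposition~\ref{prop:stable}. The degrees are increasing and at least $4$, and $\sum_j\varepsilon_j\leq2/5$. We consider the models
\begin{equation}\label{eq:simplex}
\hz(y)=\hz_0(y)+\Gamma^2\sum_{j=1}^n\alpha_jy^{p_j},\qquad\alpha\in\Sigma\coloneqq\Big\{\alpha\in\mathbb R^n\ \Big|\ \alpha_j\geq\varepsilon_j,\ \sum_j\alpha_j\leq5\Big\}.
\end{equation}
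For a phase $1-2u$ of such a model, put $u^*\coloneqq\max u$. Call $j$ \emph{rigid} if $p_ju^*\leq1$, and \emph{mobile} otherwise. The rigid indices form a set $\{1,\dots,i\}$, and $i\in\{0,\dots,n\}$ is the \emph{type} of the phase. The next lemma shows that there are no borderline cases.

\begin{lemma}\label{lem:gap}
For every $\alpha\in\Sigma$ and every phase, with $\mu=\mu_K$,
\begin{equation}\label{eq:balance}
\Gamma^2\sum_j\alpha_j\min\{1,p_ju^*\}\leq8S(\mu)\leq24\,\Gamma\sqrt{u^*}.
\end{equation}
\begin{enumerate}
\item If $j$ is rigid, then $p_ju^*\leq1/4$, $K\geq\alpha_jq_j/2$ and $S(\mu)\leq72\,\Gamma^2/(\alpha_jq_j)$.
\item If $j$ is mobile, then $p_ju^*\geq4$ and $u(t)\geq c\,\alpha_j^4\Gamma^2|t|$, with an absolute constant $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $u(t_0)=u^*$, then $u(t)+u(t_0-t)\geq u^*$. So $u\geq u^*/2$ on at least half of $\T$, and
$$
\int_\T\big(1-(1-2u)^p\big)\,dt\geq\tfrac12(1-e^{-pu^*})\geq\tfrac14\min\{1,pu^*\}.
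$$
Thus \eqref{eq:balance} follows from $\Delta(\mu)\geq0$ and Lemma~\ref{lem:apriori}. Note that $\alpha_j^2q_j\geq4\cdot24^2$.

1.~Here \eqref{eq:balance} gives $\sqrt{u^*}\leq24\Gamma/(\alpha_jq_j)$, which implies the bounds on $p_ju^*$ and $S(\mu)$. Moreover, $K\geq\alpha_jq_j(1-2u^*)^{p_j-1}\geq\alpha_jq_j/2$.

2.~Here \eqref{eq:balance} gives $\sqrt{u^*}\geq\alpha_j\Gamma/24$, and so $p_ju^*\geq4$. By \eqref{eq:dom}, $u^*\leq\mu(J>0)\leq\Gamma^2$. Put $\delta\coloneqq u^*/(16\Gamma^2)\leq1/16$ and fix $t\neq0$. Call a path good if $J>0$ and no difference of two distinct jumps lies within $\delta$ of $0$ or of $t$. By Lemma~\ref{lem:apriori}, good paths have $\mu$-measure at least $u^*-8\Gamma^2\delta=u^*/2$.

For a good path, the function $s\mapsto\chi(s,s+t)$ changes its value at each jump of $\xi$. All its other discontinuities are at least $\min\{\delta,|t|\}$ away from that jump. Hence $\overline\chi(t)\geq\min\{\delta,|t|\}\geq2\delta|t|$. Averaging gives $u(t)\geq\delta u^*|t|=(u^*)^2|t|/(16\Gamma^2)$.
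\end{proof}

\begin{proposition}\label{prop:stable}
If the absolute constant $C_1$ is large enough, then for every $\alpha\in\Sigma$ there is at most one phase of each type, and every phase has $\|T_\varrho\|\leq3/4$.
\end{proposition}
\begin{proof}
Let $1-2u$ and $1-2u'$ be phases of the same type, possibly equal, with kernels $K$ and $K'$. Put
$$
w\coloneqq\int_0^12\hz''\big(1-2u-2a(u'-u)\big)\,da,\qquad\text{so that}\quad K'-K=w\,(u-u').
$$
Let $\mu$ be the measure associated with any convex combination of $K$ and $K'$. We claim that $\|w\|_\mu\leq3/4$. Split $w=w_0+\dots+w_n$ according to \eqref{eq:simplex}. The lower bounds on $K$ and $u$ in Lemma~\ref{lem:gap} are preserved by convex combinations. We may thus apply \eqref{eq:dom} and Lemmas~\ref{lem:schur} and~\ref{lem:apriori} to each term.

For the base model, $w_0\leq2\hz_0''(1)$ and $\int|\chi|^2d\mu\leq\Gamma^2/4$. Hence $\|w_0\|_\mu\leq\Gamma^2\hz_0''(1)\leq1/2$.

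For rigid $j$, we have $w_j\leq2\alpha_jq_j^2/\Gamma^2$ and $\int|\chi|^2d\mu\leq72\,\Gamma^2/(\alpha_jq_j)^3$. Hence $\|w_j\|_\mu\leq288/(\alpha_j^2q_j)$.

For mobile $j$, the inequality $(1-2y)^{p-2}\leq e^{-py}$, valid for $p\geq4$ and $0\leq y\leq1/2$, gives $w_j(t)\leq2\alpha_jq_j^2\Gamma^{-2}e^{-c\alpha_j^4q_j|t|}$. Hence
$$
\|w_j\|_\mu\leq4\Gamma^2\int_\T w_j(t)|t|^2dt\leq\frac{32}{c^3\alpha_j^{11}q_j}.
$$

By \eqref{eq:growth}, the terms with $j\geq1$ sum to at most $1/4$ if $C_1$ is large. This proves the claim. For $u=u'$ it bounds $T_\varrho$. In general, \eqref{eq:diff} shows that $w^{1/2}(u-u')$ is fixed by the operator $\int_0^1w^{1/2}C_{K+a(K'-K)}w^{1/2}da$, whose norm is at most $3/4$. Since $w>0$, we conclude $u=u'$.
\end{proof}

\subsection{Weights of the phases}

The first step below is a Laplace approximation of the kind developed by Bolthausen \cite{Bol86}. The log-normal factors are quantum versions of those found by Aizenman, Lebowitz and Ruelle \cite{ALR87}.

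\begin{proposition}\label{prop:weights}
Suppose that the disorder is weak, $\mathcal M=\{\varrho_0,\dots,\varrho_n\}$, and $\|T_{\varrho_i}\|<1$ for all $i$. Then \eqref{eq:weights} holds.
\end{proposition}
\begin{proof}
For small $\delta>0$, let $\mathcal A_i\coloneqq\{\|r_N-\varrho_i\|_\infty\leq\delta\}$, with the supremum norm of kernels. These events are disjoint and invariant under flips.

To pass from $\|\cdot\|_2$ to $\|\cdot\|_\infty$, cut $\T$ into $m$ equal arcs. The $\nu_N$-probability that more than $\delta N/16$ paths jump in one of them is at most $m2^N(\Gamma/m)^{\delta N/16}$. For large $m$, this remains exponentially small under any sequence of measures with densities at most $e^{CN}$, with $C$ given. Outside this event, $r_N$ oscillates by at most $\delta/4$ on each product of two arcs. For large $m$ the same is true of $\varrho_i$, and then
\begin{equation}\label{eq:sup}
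\|r_N-\varrho_i\|_\infty\leq\delta/2+m\|r_N-\varrho_i\|_2 .
\end{equation}
By Proposition~\ref{prop:annealed}, the complement of $\bigcup_i\mathcal A_i$ therefore has vanishing Gibbs probability. The Gibbs probabilities of the $\mathcal A_i$ are proportional to $Q_N(\mathcal A_i)\,Y_N(Q_{N,i},1)$, where $Q_{N,i}\coloneqq Q_N(\,\cdot\,|\mathcal A_i)$ is symmetric. We find the limits of both factors.\smallskip

\noindent\emph{Annealed weights.}
Fix a phase $\varrho=\varrho_i=1-2u$, with kernel $K$ and $w=2\hz''(\varrho)$. Let $\Phi\coloneqq\max(\frac12\zeta-I)=\Xi(K)$. A change of measure gives
$$
e^{\frac N2\zeta(r_N)}\nu_N=e^{N\Phi}e^{R_N}\mu_K^{\otimes N},\qquad R_N\coloneqq\tfrac N2\big(\zeta(r_N)-\zeta(\varrho)-\langle K,r_N-\varrho\rangle\big).
$$
Under $\mu_K^{\otimes N}$, the vector $V_N\coloneqq N^{-1/2}\sum_jw^{1/2}(\chi_j-u)$ converges in law in $\mathcal S_2$ to a centred Gaussian vector $V$ with covariance $T_\varrho$. By the law of large numbers and the argument for \eqref{eq:sup}, $\|r_N-\varrho\|_\infty\to0$ in probability. Since $\hz''$ is continuous and $\min w>0$, Taylor's formula gives
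$$
\big|R_N-\tfrac12\|V_N\|_2^2\big|\leq\omega(\|r_N-\varrho\|_\infty)\,\|V_N\|_2^2
$$
with a non-decreasing function $\omega$ satisfying $\omega(0+)=0$.

The summands $w^{1/2}(\chi_j-u)$ have norm at most $c_w\coloneqq\|w\|_\infty^{1/2}$, and $\|V_N\|_2$ has mean at most $c_w$. Bousquet's inequality \cite{Bou02} for the norm of a sum of bounded, centred, independent and identically distributed vectors states that, for $y>0$,
$$
\mu_K^{\otimes N}\big(\|V_N\|_2\geq c_w+y\big)\leq\exp\Big(-\frac{y^2}{2\|T_\varrho\|+(4c_w^2+\frac23c_wy)/\sqrt N}\Big).
$$
On $\mathcal A_i$ we have $\|V_N\|_2\leq c_w\delta\sqrt N$. As $\|T_\varrho\|<1$, for small $\delta$ the variables $1_{\mathcal A_i}e^{R_N}$ are bounded in $L^{1+\eta}$ for some $\eta>0$. Their means thus converge to $\E e^{\|V\|_2^2/2}=d_i$, and $Q_N(\mathcal A_i)\to d_i/\sum_jd_j$.\smallskip

\noindent\emph{Replica overlaps.}
Fix indices $i_1,\dots,i_m$. First let the replicas $\bxi^a$ be independent, with the product laws just used for the phases $\varrho_{i_a}$. The vectors $V_N^a$ and $\sqrt N\,r_N(\bxi^a,\bxi^c)$, $a<c$, obey a joint central limit theorem. They are mutually uncorrelated, by independence and symmetry under $\xi\mapsto-\xi$. So their Gaussian limits $V^a$ and $G^{ac}$ are independent, and $G^{ac}$ has covariance $\varrho_{i_a}\otimes\varrho_{i_c}$.

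The density of $\bigotimes_aQ_{N,i_a}$ with respect to this law is uniformly integrable, and it converges jointly with these vectors to a function of the $V^a$. The limit law of the rescaled overlaps is therefore the same under $\bigotimes_aQ_{N,i_a}$. Furthermore,
$$
0\leq D_N^{ac}-\tfrac\tau2N\|r_N(\bxi^a,\bxi^c)\|_2^2\leq\hz(1)\,N\iint r_N(\bxi^a,\bxi^c)^4 ,
$$
and by symmetry the right side has mean at most $3\hz(1)/N$. Hence the $D_N^{ac}$ converge jointly to the independent variables $D^{ac}\coloneqq\frac\tau2\|G^{ac}\|_2^2$. All joint moments converge, by Lemma~\ref{lem:second}. For small $y$,
\begin{equation}\label{eq:laplace}
\E e^{yD^{ac}}=\det\big(1-y\tau\,\varrho_{i_a}\otimes\varrho_{i_c}\big)^{-1/2}=\exp\sum_{k\geq1}y^kc_k(\varrho_{i_a})c_k(\varrho_{i_c}).
\end{equation}

\noindent\emph{Random factors.}
Write $Y_N(Q_{N,i},s)=1+\sum_{k\geq1}s^kh_{N,i,k}$, and put
$$
L_i(s)\coloneqq\exp\sum_{k\geq1}\big(s^kc_k(\varrho_i)g_k-\tfrac12s^{2k}c_k(\varrho_i)^2\big).
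$$
Since $\tau<1$, this is almost surely analytic on a disc of radius larger than one. Compare Taylor coefficients in \eqref{eq:moments} and use \eqref{eq:laplace}. It follows that all joint moments of the $h_{N,i,k}$ converge to those of the Taylor coefficients of the $L_i$.

The Taylor coefficients of $\ln Y_N(Q_{N,i},s)$ at $s=0$ are polynomials in the $h_{N,i,k}$, and conversely. Their joint moments converge to those of the coefficients of $\ln L_i$, which form a Gaussian family. By the method of moments they converge in law, and hence so do the $h_{N,i,k}$.

By \eqref{eq:moments} with two factors, the $h_{N,i,k}$ are orthogonal for distinct $k$. Choosing $s>1$ with $s^2\hz(1)<1/2$, Lemma~\ref{lem:second} yields $\sum_{k>k_0}\E h_{N,i,k}^2\leq Cs^{-2k_0}$ uniformly in $N$. Therefore $Y_N(Q_{N,i},1)\to L_i(1)=L_{\varrho_i}$ jointly in law.
\end{proof}

\section{Proof of the main results}

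\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

We use the Knaster-Kuratowski-Mazurkiewicz lemma \cite{KKM} in the following form. If closed sets $E_0,\dots,E_n$ cover an $n$-simplex with facets $F_0,\dots,F_n$, and $E_i\cap F_i=\emptyset$ for every $i$, then the $E_i$ have a common point.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any degrees satisfying \eqref{eq:growth}. Let $E_i\subset\Sigma$ be the set of parameters which admit a phase of type $i$. These sets cover $\Sigma$. To see that they are closed, take a convergent sequence in $E_i$. By the Lipschitz bound, the corresponding phases converge uniformly along a subsequence. The limit is a phase, since $I$ is lower semicontinuous and $\max(\frac12\zeta-I)$ is continuous in $\alpha$. It has type $i$, because $p_ju^*$ never lies in $(1/4,4)$.

The facets of $\Sigma$ are $F_0=\{\sum_j\alpha_j=5\}$ and $F_j=\{\alpha_j=\varepsilon_j\}$. For a phase of type $0$, \eqref{eq:balance} and $S\leq\Gamma^2/2$ give $\sum_j\alpha_j\leq4$. So $E_0\cap F_0=\emptyset$.

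Suppose that $\alpha\in F_j$ admits a phase of type $j\geq1$, with measure $\mu$. By Lemma~\ref{lem:gap},
$$
\max\Delta\leq S(\mu)\leq\frac{72\,\Gamma^2}{\varepsilon_jq_j},\qquad\Gamma^2\sum_{i>j}\alpha_i\leq8S(\mu).
$$
We test \eqref{eq:Delta} with $\mu_k$ for the constant $k\coloneqq1/(5\varepsilon_j)\geq1$. By \eqref{eq:growth}, $k\geq\hz_0'(1)+\sum_{i<j}\alpha_iq_i$. By convexity, the base model and the terms with $i<j$ therefore subtract at most $k\int|\chi|\,d\mu_k$ from $S(\mu_k)$. The other terms subtract at most $\frac12\Gamma^2\sum_{i\geq j}\alpha_i$. Since $S(\mu_k)-k\int|\chi|\,d\mu_k=\ln\mathcal Z(k)\geq\varepsilon_j\Gamma^2$, we obtain
$$
S(\mu)\geq\Delta(\mu_k)\geq\tfrac12\varepsilon_j\Gamma^2-4S(\mu).
$$
This forces $\varepsilon_j^2q_j\leq720$, contrary to \eqref{eq:growth}. So $E_j\cap F_j=\emptyset$.

Hence some $\alpha\in\Sigma$ admits phases of all types. Put $a_j\coloneqq\Gamma^2\alpha_j$. Propositions~\ref{prop:order}, \ref{prop:stable} and~\ref{prop:weights} give parts 1 and 2.

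The numbers $\int\varrho_i$ are distinct and the limiting weights are positive, which gives the first claim of part 3. If $\tau>0$, then both $\int\varrho_i$ and $c_2(\varrho_i)$ increase strictly with $i$. The limit of $\langle\iint r_N\rangle_N$ is then a strictly increasing function of $g_2$ when the other $g_k$ are fixed, so its variance is positive.

Finally, choose each $p_j$ in turn as the smallest even integer allowed by \eqref{eq:growth}. Then $q_j\leq C_1n\varepsilon_j^{-11}+2$. By induction, $\hz'(1)\leq\hz_0'(1)+5q_n$ is bounded in terms of $n$ and $\hz_0'(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure} and Corollary~\ref{cor:pure}}\label{sub:structure}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
1.~By Propositions~\ref{prop:annealed} and~\ref{prop:order}, only finiteness remains to be shown. The maximisers of $\Xi$ are uniformly Lipschitz, so they form a compact subset of the space $X$ of even continuous functions on $\T$. Suppose that this set is infinite. Among its accumulation points, let $K_*$ have the largest integral, and write $u_*\coloneqq u_{K_*}$.

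For complex $K\in X$ close to $K_*$, the factor $e^{-\langle K-K_*,\chi\rangle}$ is uniformly close to one. Thus $K\mapsto u_K$ is holomorphic and $|u_K-u_*|\leq u_*$ pointwise, which implies $|1-2u_K|\leq1$. By Assumption~\ref{ass}, the series defining $\mathcal T(K)\coloneqq\hz'(1-2u_K)$ converges uniformly, so $\mathcal T$ is holomorphic near $K_*$. Its derivative at $K_*$ is
$$
(\mathcal T'v)(t)=w(t)\int_\T\Cov_{\mu_{K_*}}\big(\overline\chi(t),\overline\chi(t')\big)\,v(t')\,dt',\qquad w\coloneqq2\hz''(1-2u_*)>0 .
$$
The kernel is continuous, and by Lemma~\ref{lem:ginibre} it is positive for $t,t'\neq0$. So $\mathcal T'$ is compact on $X$. On $L^2(w^{-1}dt)$ it is compact, self-adjoint and positivity improving.

Take maximisers $K_m\to K_*$ with $K_m\neq K_*$. They are fixed points of $\mathcal T$, and each $K_m-K_*$ has one sign. Hence $v_m\coloneqq|K_m-K_*|/\|K_m-K_*\|_\infty$ satisfies $v_m=\mathcal T'v_m+o(1)$. By compactness, a subsequence converges to an eigenvector $v\geq0$ with eigenvalue one. By the Perron-Frobenius theorem, this eigenvalue is simple.

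The Lyapunov-Schmidt reduction now provides a real analytic curve $K(s)=K_*+sv+O(s^2)$ and a scalar analytic function $f$, such that the real fixed points near $K_*$ are the $K(s)$ with $f(s)=0$. The zeros of $f$ accumulate at $0$, so $f$ vanishes identically. Along a curve of fixed points,
$$
\tfrac{d}{ds}\Xi(K)=\tfrac12\big\langle\tfrac{d}{ds}K,\ 1-2u_K-(\hz^*)'(K)\big\rangle=0 .
$$
Thus all $K(s)$ are maximisers, and none is isolated. But $\int K(s)>\int K_*$ for small $s>0$, contrary to the choice of $K_*$.

2.~The function $\lambda\mapsto\max(\frac\lambda2\zeta-I)$ is convex, and each phase supplies the subgradient $\frac12\zeta(\varrho)$. Distinct phases are positive and strictly ordered, so they supply distinct subgradients. A convex function has at most countably many points of non-differentiability.

3.~Let $u\geq u'$ correspond to two phases, so that $K\leq K'$. The density of $\mu_K$ with respect to $\mu_{K'}$ is bounded, so $d\coloneqq\sup_{t\neq0}\ln(u(t)/u'(t))$ is finite. Pointwise,
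$$
K'-K=\int_{u'}^u2\hz''(1-2y)\,dy\leq\int_{u'}^u\frac{M_\zeta}y\,dy\leq M_\zeta\,d .
$$
Since $|\chi|\leq1/2$ and $\mathcal Z(K')\leq\mathcal Z(K)$, it follows that $u'\geq e^{-M_\zeta d/2}u$. Hence $d\leq M_\zeta d/2$, and $d=0$ if $M_\zeta<2$. Finally, $(1-y)\hz''(y)\leq\hz'(1)-\hz'(y)$ shows that $M_\zeta\leq\hz'(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
If $a<2/p$, the disorder is weak and $\hz'(1)<2$, so Theorem~\ref{thm:structure} applies. For the second claim, use the proof of Theorem~\ref{thm:main} with $n=1$ and $\hz_0=0$. Then $\varepsilon_1=1/5$ and $\Sigma=[1/5,5]$, and \eqref{eq:growth} reads $\Gamma^2p\geq5^{11}C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:QSK}}

Inequalities between operators are again meant in the operator sense. We need two elementary bounds, for $\sigma\in\mathcal D$. If $\pi(m)\leq\sigma$ for all $m<1$, we may set $\pi(1)=\sigma$ in \eqref{eq:rec}. Symmetry under $\xi\mapsto-\xi$ replaces $e^{\langle\xi,z\rangle}$ by $\cosh\langle\xi,z\rangle\geq1$, and so
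\begin{equation}\label{eq:lower}
\mathcal P(\pi,x)\geq\Lambda\big(x-\tfrac{\beta^2}2\sigma\big).
\end{equation}
For the path $\pi_\sigma$ equal to $\sigma$ on $(0,1)$, the quantity $X_0$ is the plain expectation of $X_{r+1}$, with $\pi(1)=\sigma$ and $z$ of covariance $\beta^2\sigma$. Since $\langle\xi,z\rangle\leq\|z\|$ and $\E\|z\|\leq\beta$,
\begin{equation}\label{eq:upper}
\mathcal P(\pi_\sigma,x)\leq\beta+\Lambda\big(x-\tfrac{\beta^2}2\sigma\big)+\tfrac{\beta^2}4\|\sigma\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:QSK}]
By Helly's selection theorem and Lipschitz continuity, the infimum over $\Pi_\varrho^c$ is attained. Suppose that \eqref{eq:strict} fails, so that the minimiser is also optimal in $\Pi_\varrho$. If
\begin{equation}\label{eq:tail}
\limsup_{k\to\infty}k^2\gamma_k>0,
\end{equation}
then Lemma~\ref{lem:modes} shows that it has the form $\pi(m)=\lambda(m)P_0$ for $m<1$. In both cases we verify \eqref{eq:tail} and exhibit a path which is better than all paths of this form.

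1.~Here $\gamma_k=4/(\pi k)^2$ for odd $k$, and $\gamma_k=0$ for even $k$, including $k=0$. So \eqref{eq:tail} holds, and the minimal value would be $\Lambda(x)$. A path with two jumps at distance $1/2$ has $\langle\xi,\varrho\xi\rangle=\|\varrho\|_2^2=1/3$. Hence the event $\langle\xi,\varrho\xi\rangle\geq1/4$ has positive $\nu$-probability, and $\Lambda(x)\geq\beta^2/8-C_\Gamma$ with a finite constant $C_\Gamma$. On the other hand, \eqref{eq:upper} gives $\mathcal P(\pi_\varrho,x)\leq\beta+\beta^2/12$, which is smaller for large $\beta$.

2.~The operator $\varrho$ is stationary, because $\mathcal F$ and $x$ are invariant under shifts. Since $\mathcal F\leq\Lambda$, we have $I(\varrho)\leq\mathcal F^*(\varrho)<\infty$. By \eqref{eq:I}, $\varrho=\varrho_\mu$ for some $\mu\ll\nu$. In particular, $\varrho\in\mathcal D$ is continuous, $\tr\varrho=1$, and $1-\varrho(t)$ is subadditive.

Paths with two jumps at distance close to $1/2$ have $\|P_1\xi\|^2$ close to $8/\pi^2>4/5$. So the slope of the convex function $l\mapsto\Lambda(lP_1)$ tends to a limit larger than $4/5$. By \eqref{eq:lower}, $\mathcal F\geq\Lambda-\beta^2/2$. Convexity and $\mathcal F(0)\leq0$ then give, for large $L$,
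$$
2\gamma_1=\langle P_1,d\mathcal F(LP_1)\rangle\geq\frac{\Lambda(LP_1)-\beta^2/2}L\geq\frac45,\qquad\text{and so}\quad\gamma_0\leq\frac15 .
$$
If $k^2\gamma_k\to0$, then $1-\varrho(t)=2\sum_{k\geq1}\gamma_k(1-\cos2\pi kt)=o(|t|)$. Subadditivity would force $\varrho\equiv1$, contrary to $\gamma_1>0$. This proves \eqref{eq:tail}.

Take $L$ so large that the above slope is at least $4/5$ for $l\geq L-\beta^2/5$. Then $\langle P_0,d\Lambda(x)\rangle\leq1/5$. For a path equal to $\lambda(m)P_0$ on $[0,1)$, convexity and \eqref{eq:lower} with $\sigma=P_0/5$ give
$$
\mathcal P(\pi,x)\geq\Lambda(x)-\beta^2/50 .
$$
For $\sigma=\frac25P_1\leq\varrho$, the bound \eqref{eq:upper} gives
$$
\mathcal P(\pi_\sigma,x)\leq\Lambda(x)+\beta-\tfrac4{25}\beta^2+\tfrac2{25}\beta^2 .
$$
This is strictly smaller as soon as $\beta>50/3$.
\end{proof}

\appendix

\section{A strict correlation inequality}

\begin{lemma}\label{lem:ginibre}
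All correlations $\int\xi(t_1)\cdots\xi(t_{2m})\,d\nu$ are strictly positive. If $K$ is bounded and pointwise non-negative, then $\Cov_{\mu_K}(\chi(s,t),\chi(s',t'))>0$ for any four distinct times.
\end{lemma}
\begin{proof}
For ordered times and $l\coloneqq\sum_i(t_{2i}-t_{2i-1})$, summing over $J$ gives
\begin{equation}\label{eq:corr}
\int\xi(t_1)\cdots\xi(t_{2m})\,d\nu=\frac{\cosh(\Gamma(1-2l))}{\cosh\Gamma}>0 .
\end{equation}
For the second claim, write $\sigma_{st}\coloneqq\xi(s)\xi(t)$, and let $\widetilde\sigma$ refer to an independent copy of $\xi$. The covariance is a positive multiple of
$$
\int(\sigma_{st}-\widetilde\sigma_{st})(\sigma_{s't'}-\widetilde\sigma_{s't'})\,e^{\frac12\langle K,\sigma+\widetilde\sigma\rangle}\,d\nu^{\otimes2}.
$$
Expand the exponential. The marginal of $\nu$ on finitely many times is a ferromagnetic Ising ring. For such measures, Ginibre's inequality \cite{Gin70} states that every product of factors $\sigma_{ab}\pm\widetilde\sigma_{ab}$ has non-negative expectation. So all terms are non-negative, and it suffices to treat $K=0$.

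The four times cut $\T$ into consecutive arcs of lengths $l_1,\dots,l_4$. Put $h_i\coloneqq\sinh(2\Gamma l_i)>0$. By \eqref{eq:corr}, $\cosh^2(\Gamma)\Cov_\nu(\sigma_{st},\sigma_{s't'})$ equals $h_1h_3$ if the two pairs bound the first and third arcs. It equals $h_1h_3+h_2h_4$ if they interlace.
\end{proof}

\section{High modes in the quantum Parisi functional}

\begin{lemma}\label{lem:modes}
Consider the QSK model with $\beta>0$. Let $x\in\mathcal S_2$, and let $\varrho=\sum_k\gamma_kP_k\in\mathcal D$ satisfy \eqref{eq:tail}. If $\pi=\kappa\varrho^\perp+\lambda P_0\in\Pi_\varrho^c$ minimises $\mathcal P(\cdot,x)$ over $\Pi_\varrho$, then $\kappa=0$ on $[0,1)$.
\end{lemma}
\begin{proof}
For every step path ending at $\varrho$, the vector $z$ in \eqref{eq:rec} has covariance $\beta^2\varrho$, and $X_{r+1}=\phi(z)$ with one and the same $1$-Lipschitz function $\phi$. The gradient $\nabla\phi(z)$ is the mean of $\xi$ under a measure with $\nu$-density at most $Ce^{2\|z\|}$. As a function of time, it is therefore Lipschitz with constant $C'e^{2\|z\|}$. Consequently, $k\|P_k\nabla\phi(z)\|$ is at most $C'e^{2\|z\|}$ and tends to zero as $k\to\infty$. By dominated convergence,
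$$
\eta_k\coloneqq e^{\beta^2}\big(\E\|P_k\nabla\phi(z)\|^4\big)^{1/2}=o(k^{-2}).
$$

Let $\E^R$ be the expectation with density $R\coloneqq\prod_{j=1}^{r+1}e^{m_j(X_j-X_{j-1})}$. Each $X_j$ is a $1$-Lipschitz function of $z_1+\dots+z_j$, and $X_{j-1}\geq\E_jX_j$. Gaussian concentration gives $\E_je^{2m_j(X_j-X_{j-1})}\leq e^{2\E\|z_j\|^2}$, and hence $\E R^2\leq e^{2\beta^2}$. Differentiating \eqref{eq:rec} shows that $\nabla X_j=\E^R[\nabla\phi(z)\,|\,z_1,\dots,z_j]$. The Jensen and Cauchy-Schwarz inequalities then give
\begin{equation}\label{eq:eta}
\E^R\|P_k\nabla X_j\|^2\leq\eta_k ,
\end{equation}
uniformly over step paths ending at $\varrho$.

We now remove the $k$th mode, $k\geq1$. For $a\in[0,1]$, put $\pi_a(m)\coloneqq\pi(m)-a\kappa(m)\gamma_kP_k$ for $m<1$, and $\pi_a(1)\coloneqq\varrho$. These paths belong to $\Pi_\varrho$. Suppose first that $\pi$ is any step path in $\Pi^c_\varrho$ with $\pi(0)=0$.

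By Gaussian integration by parts, the derivative of $X_0$ with respect to the covariance of $z_j$ is $\frac12\E^R[\nabla^2X_j+m_j\nabla X_j\otimes\nabla X_j]$. Differentiating $e^{m_jX_{j-1}}=\E_je^{m_jX_j}$ twice shows that $X_j$ may be replaced by $X_{j-1}$ in this expression. For $1\leq j\leq r$, the derivative of $X_0$ with respect to $\pi(m_j)$ is therefore $-\frac{\beta^2}2(m_{j+1}-m_j)\E^R[\nabla X_j\otimes\nabla X_j]$. With \eqref{eq:eta},
$$
\frac{d}{da}X_0(\pi_a)=\frac{\beta^2\gamma_k}2\sum_{j=1}^r(m_{j+1}-m_j)\,\kappa(m_j)\,\E^R\|P_k\nabla X_j\|^2\leq\frac{\beta^2\gamma_k}2\,\eta_k .
$$
Since $\theta(\sigma)=\frac{\beta^2}2\|\sigma\|_2^2$ and $P_k$ has rank two, we conclude
$$
\mathcal P(\pi_1,x)-\mathcal P(\pi,x)\leq\frac{\beta^2\gamma_k}2\Big(\eta_k-\gamma_k\int_0^1\kappa(m)^2dm\Big).
$$
By Lipschitz continuity, this extends to all $\pi\in\Pi_\varrho^c$. If $\int\kappa^2>0$, then \eqref{eq:tail} makes the right side negative for some $k$. So a minimiser has $\kappa=0$ almost everywhere, and by monotonicity on all of $[0,1)$.
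\end{proof}

\end{document}
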